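\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\new\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf Online conformal inference for whole forecast paths\\ with near-minimal set size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the horizon-by-horizon coverage guarantee of Wang and Hyndman to one that is simultaneous across horizons and also controls the size of the prediction sets. We propose pooled multi-step conformal prediction (PMCP), a randomized online procedure for the next $H$ values of a time series. For every data sequence, the number of missed paths stays within an explicit bound of its target, on every time window and within any prescribed regime. After $n$ forecasts at level $1-\alpha$, the expected average size exceeds that of any valid threshold rule by at most $\sqrt{GH/(\alpha n)}$, up to logarithmic factors. The competing rule may use arbitrary time-varying nonconformity scores, with a separate threshold for every horizon and each of $G$ categories. The comparison concerns size itself, with no convex surrogate for miscoverage. This rate is minimax up to logarithms. By contrast, every method that computes its interval offsets from realized forecast errors has worst-case excess at least of order $\min\{1,H/\sqrt{\alpha n}\}$. Exploiting the overlap between forecast paths thus reduces the required sample size from quadratic to nearly linear in $H$.
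\end{abstract}

\section{Introduction}

Conformal prediction \citep{vovk} turns the output of any forecasting model into prediction sets. Its classical theory assumes exchangeable data, which time series rarely provide. Online methods replace this assumption with feedback. Adaptive conformal inference \citep{gibbs} and conformal PID control \citep{pid} adjust the sets after each observed error, and achieve long-run coverage on arbitrary sequences.

In multi-step forecasting that feedback arrives late. \citet{wh} address the delay with two procedures, MPID and AcMCP. Their Proposition 3 and Corollaries 2 and 3 show that, after $n$ forecasts, the coverage at horizon $h$ is at least
\begin{equation}\label{eq:wh}
1-\alpha-2\{c\,g(n)+h\}/n,
\end{equation}
where $c\,g(n)$ is the count of excess errors at which their integrator saturates. The matching upper bound has a further term, the frequency of crossed endpoints. Later work calibrates ordered quantiles under delay \citep{ding}, analyzes delayed adaptive conformal inference \citep{halabi}, and optimizes across horizons while retaining coverage at each one \citep{li}. These guarantees do not cover the future path as a whole.

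A second literature does cover paths. \citet{stank} use a union bound. \citet{cleaveland} and \citet{pang} optimize the shape of the band, given exchangeable trajectories. \citet{cherenson} calibrate a scalar path score online. \citet{he} construct joint sets from one stationary mixing series, and find minimax rates for calibrating a given score. For one-step prediction, \citet{srinivas} obtains nearly shortest intervals on exchangeable sequences, and shows that this is impossible on arbitrary sequences when the benchmark need only be valid in hindsight.

These results leave open how fast an online method can learn the smallest sets that cover the path. There are $H$ or more thresholds to learn, and feedback is delayed by $H$ periods. Standard reductions \citep{weinberger} multiply the two costs and call for about $H^2$ observations. A union bound over \eqref{eq:wh} has a delay term of the same order, namely $H(H+1)/n$.

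We make three contributions. First, we give a procedure with two-sided control of path coverage, a delay term linear in $H$, and an oracle inequality for set size (Proposition~\ref{prop:main}). The coverage part uses the saturation argument of \citet{pid} and \citet{wh}. What is new is that it holds together with near-minimal size. Second, we develop the two tools behind the size bound: a pooling inequality for overlapping forecasts, and an entropy regularizer that stabilizes differences between exceedance probabilities. Neither requires any regularity of the scores or covariates over time. Third, we prove that the resulting rate is minimax up to logarithms, and that MPID, AcMCP and all other error-based interval methods miss it by a factor of about $\sqrt H$ (Proposition~\ref{prop:lower}).

\section{Online learning of threshold rules}\label{sec:setup}

\textbf{Problem setup.} We observe $y_1,y_2,\dots$ in a space with a $\sigma$-finite measure $|\cdot|$, such as a multiple of length on $\mathbb R$. Fix $\alpha\in(0,1)$ and the horizons $\cH=\{H-m+1,\dots,H\}$. The whole path corresponds to $m=H$, and a single horizon to $m=1$. The \emph{targets} of origin $t$ are the times $u\in t+\cH$.

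Sets are issued at the origins in a set $\cT$ of at most $n$ times, and membership of $t$ in $\cT$ is revealed at time $t$. The basic case is $\cT=[n]$. Taking $\cT$ to be the origins in one regime, such as hot days, and running one copy per regime gives guarantees conditional on the regime.

\textbf{Scores and categories.} For each target $u$, three measurable objects are known at origin $t$:
\begin{enumerate}
\item a \emph{candidate set} $\cY_{u|t}$, with $|\cY_{u|t}|\le1$ and $y_u\in\cY_{u|t}$;
\item a \emph{score} $s_{u|t}:\cY_{u|t}\to\{1,\dots,2^L-1\}$;
\item a \emph{category} $c_{u|t}:\cY_{u|t}\to[G]$, as in Mondrian conformal prediction \citep{vovk}.
\end{enumerate}
The first item is a bounded-error assumption. All three may depend in any way on the past and on exogenous predictors. The category can record, for example, the sign of the error and the temperature forecast for day $u$. Corollary~\ref{cor:interval} treats real-valued scores.

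\textbf{Threshold rules.} A \emph{site} is a pair $j=(h,c)\in\cH\times[G]$. A \emph{rule} $\theta$ assigns a threshold $\theta_j\in\{0,\dots,2^L-1\}$ to each site. Its sets, average size and path miscoverage are
\begin{gather*}
\cC_{u|t}(\theta)=\{y\in\cY_{u|t}: s_{u|t}(y)\le\theta_{(u-t,\,c_{u|t}(y))}\},\\
W_t(\theta)=\frac1m\sum_{u\in t+\cH}|\cC_{u|t}(\theta)|,\qquad
\err_t(\theta)=\max_{u\in t+\cH}\one\{y_u\notin\cC_{u|t}(\theta)\}.
\end{gather*}
For the issued sets $\hat\cC_{u|t}$, we write $\hat W_t$ and $\err_t$.

\textbf{Valid rules.} When the data are random, let $\cF_t$ be generated by all data revealed up to time $t$. For an integer $\kappa\ge0$, call a fixed rule \emph{$\kappa$-valid} if
\[
\E\bigl[\one\{t\in\cT\}(\err_t(\theta)-\alpha)\mid\cF_{t-\kappa}\bigr]\le0\qquad\text{for all }t.
\]
For instance, take optimal forecasts of a linear autoregression with i.i.d.\ innovations. The error vector from origin $t$ is then independent of $\cF_t$, so every fixed band of errors with simultaneous coverage at least $1-\alpha$ is $0$-valid. Validity only defines the benchmark. Our coverage guarantee does not use it.

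\textbf{Randomized sets.} Given \emph{inclusion functions} $f_t=(f_{u|t})_{u\in t+\cH}$ with values in $[0,1]$, we issue
\begin{equation}\label{eq:round}
\hat\cC_{u|t}=\{y:f_{u|t}(y)>\xi_t\}.
\end{equation}
The $\xi_t$ are i.i.d.\ uniform on $[0,1)$ and independent of the data. All horizons share one draw, so the expectations of $\hat W_t$ and $\err_t$ over $\xi_t$ are
\[
\size(f_t)=\frac1m\sum_u\int f_{u|t},\qquad \miss(f_t)=\max_u\{1-f_{u|t}(y_u)\}.
\]
The first is linear in $f_t$ and the second is convex. This is the level-set rounding behind the Lov\'asz extension, used online by \citet{hazan}.

Throughout, we put $B=2H+\kappa$, assume $n\ge B/\alpha$, and write
\[
\Lambda=L+\log_2(2Gn)\ge3,\qquad \epsilon=1/n.
\]
The letter $C$ denotes an absolute constant.

\section{Multi-step conformal price control}\label{sec:price}

We let the accumulated coverage error set a price for missing the path. Feedback on such a price appears in Bellman conformal inference \citep{bellman} and in online optimization with long-term constraints \citep{mahdavi}.

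Divide time into \emph{blocks} $((i-1)H,iH]$, and fix a tolerance $g>0$. Define
\[
E_t=\sum_{t'\in\cT,\ t'\le t}(\err_{t'}-\alpha),\qquad
\bar E_t=E_{(i-2)H-\kappa}\quad\text{for $t$ in block $i$}.
\]
Thus $\bar E_t$ is constant on each block and known by time $t-\kappa$. The difference $E_t-\bar E_t$ has at most $B$ terms. Each block is in one of three modes.

\emph{Undercoverage.} If $\bar E_t>g$, issue the candidate sets $\cY_{u|t}$.

\emph{Overcoverage.} If $\bar E_t<-g$, issue empty sets.

\emph{Regular.} Otherwise set the price $\lambda_t=(\bar E_t)_+/(\alpha g)\in[0,1/\alpha]$, and issue \eqref{eq:round} with the inclusion functions of Section~\ref{sec:method}.

In the first two modes we put $\lambda_t=0$. It remains to make $\size+\lambda_t\miss$ small on the regular blocks.

\section{Pooled multi-step conformal prediction}

\subsection{Properties of overlapping forecasts}\label{sec:prop}

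Nearby origins share most of their targets, so their inclusion functions can be averaged. Averaging forecasts with a common target is known as lagged average forecasting \citep{hoffman}. We use it at all dyadic scales.

Consider a \emph{batch} of at most $2^J$ origins from one block, where $J\ge1$, with inclusion functions $f_t$. For $0\le k\le J$, split the batch into level-$k$ \emph{cells} of $2^k$ successive origins. The last cell may be shorter. Let $U(P)$ be the set of targets common to all origins in a cell $P$. Put $f_t^0=f_t$. For $k\ge1$, put
\[
f^k_{u|t}=2^{-k}\sum_{t'\in P}f_{u|t'}
\]
if the level-$k$ cell of $t$ directly follows a cell $P$ and $u\in U(P)$. In all other cases, let $f^k_{u|t}$ be the indicator of $\cY_{u|t}$. Finally, set $\Gamma_J=0$ and
\begin{equation}\label{eq:gamma}
\Gamma_k=\sum_{P\text{ of level }k}\ \max_{u\in U(P)}\sum_{t\in P}\{1-f_{u|t}(y_u)\},\qquad 0\le k<J,
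\end{equation}
where an empty maximum is zero.

\begin{proposition}[Pooling]\label{prop:pool}
We have $\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_J$. For every $k$, with sums over the batch,
\[
\sum_t\miss(f_t^k)\le\Gamma_k,\qquad
\sum_t\size(f_t^k)\le\sum_t\size(f_t)+3\cdot2^kH/m.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:pool}.\end{proof}

In \eqref{eq:gamma}, all origins in a cell are charged for the same target. They see that target at different horizons, so each site is charged at most once per cell. Pooling therefore limits how much delayed feedback can accumulate at one site. To pass from one level to the next, we need a regularizer that stabilizes the \emph{difference} between two exceedance probabilities when the two events nearly coincide.

A \emph{cut} is a pair $v=(j,z)$ with $j$ a site and $1\le z<2^L$. Let $V$ be the set of cuts, and let $X_v=\one\{\theta_j<z\}$. We also allow a null cut $\varnothing\notin V$, with $X_\varnothing=0$.

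Let $\cM$ be the polytope of families $\mu=(\mu_S)$, indexed by sets $S$ of at most three sites, with the following properties. Each $\mu_S$ is a law for $(\theta_j)_{j\in S}$ that is at least $\epsilon$ times the uniform law, and these laws agree on their common marginals. We write $\mu(Y)$ and $\Ent_\mu(Y)$ for the mean and entropy of a function $Y$ of at most three thresholds. Define
\[
\delta_\mu(v,w)=\Ent_\mu(X_v-X_w),\qquad
F_v(\mu,\tau)=-\tau\log\Bigl(\frac1{|V|}\sum_{w\in V}e^{-\delta_\mu(v,w)/\tau}\Bigr),
\]
where $|V|$ is the number of cuts. Let $I_z$ be the dyadic subinterval of $\{0,\dots,2^L-1\}$ whose upper half starts at $z$. Our regularizer is $\Psi=\sum_j\Psi_j$, where
\begin{equation}\label{eq:psi}
\Psi_j(\mu)=\Ent_\mu(\theta_j)+\sum_{z=1}^{2^L-1}\int_{\epsilon/2}^1
F_{(j,z)}\bigl(\mu,\ 48\Lambda\gamma\,\mu(\theta_j\in I_z)\bigr)\,\frac{d\gamma}{\gamma}.
\end{equation}
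For $\mu,\mu'\in\cM$, let
\[
D_j=\Psi_j(\mu)+\langle\nabla\Psi_j(\mu),\mu'-\mu\rangle-\Psi_j(\mu')
\]
be its Bregman divergence at site $j$. Write $D(v)=D_j$ for $v=(j,z)$, and $D(\varnothing)=0$.

\begin{proposition}[Stability of differences]\label{prop:stable}
Each $\Psi_j$ is smooth and concave on $\cM$, with values in $[0,49\Lambda^3]$, and $D_j\ge\KL(\mu'_j\|\mu_j)$. With $C_0=5\cdot10^4$, all $v_1,v_2\in V\cup\{\varnothing\}$ and $p\in(0,1]$ satisfy
\[
\bigl|(\mu'-\mu)(X_{v_1}-X_{v_2})\bigr|
\le\frac p2\bigl\{\mu'(X_{v_1}\ne X_{v_2})+\epsilon\bigr\}
+\frac{C_0\Lambda^2}{p}\bigl\{D(v_1)+D(v_2)\bigr\}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:stable}.\end{proof}

The joint entropy of all thresholds satisfies a similar inequality, but with the total divergence on the right. Here only the two sites involved appear. Many pairs of sites can therefore be updated at once at no extra cost.

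\subsection{The PMCP method}\label{sec:method}

For $y\in\cY_{u|t}$, let $v_{u|t}(y)$ be the cut $\bigl((u-t,c_{u|t}(y)),\,s_{u|t}(y)\bigr)$. Then $y\notin\cC_{u|t}(\theta)$ exactly when $X_{v_{u|t}(y)}=1$. For $\nu\in\cM$, define $f^\nu_{u|t}(y)=1-\nu(X_{v_{u|t}(y)})$ on $\cY_{u|t}$ and zero elsewhere. Put $W_t(\nu)=\size(f_t^\nu)$.

Let $\rho_0=\Lambda^3m\sqrt{G/(\alpha Hn)}$, and let $\rho$ be the largest integer power of two not exceeding $\min\{1,\rho_0\}$. Set $\eta=\alpha\rho/(7C_0\Lambda^4)$. On a regular block $i$, \textbf{pooled multi-step conformal prediction} proceeds as follows.
\begin{enumerate}
\item \emph{Threshold law.} Choose $\mu\in\cM$ to minimize $\sum_{i'}\ell_{i'}(\mu)-\Psi(\mu)/\eta$. The sum is over the earlier regular blocks of the same parity as $i$, whose losses are defined in step 4.
\item \emph{Batching.} As the origins of the block arrive, fill successive batches of capacities $2,4,8,\dots$. In a batch of capacity $2^J$, define probabilities $p_0,\dots,p_J$ by
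\[
p_k+\dots+p_J=\min\{1,\rho2^{J-k}\},\qquad 1\le k\le J.
\]
\item \emph{Prediction.} Pool the functions $f_t=f_t^\mu$ within each batch. Issue \eqref{eq:round} with the mixture $\bar f_t=\sum_kp_kf_t^k$.
\item \emph{Feedback.} Once all targets are observed, let $v_t^k=v_{u|t}(y_u)$, where $u$ is a chosen maximizer in \eqref{eq:gamma} for the level-$k$ cell of $t$. Let $v_t^k=\varnothing$ if $k=J$ or the cell has no common target. With $X_t^k=X_{v_t^k}$, record the linear loss
\[
\ell_i(\nu)=\sum_t\Bigl[W_t(\nu)+\lambda_t\Bigl\{p_0\,\nu(X_t^0)+\sum_{k=1}^Jp_k\,\nu\bigl(\max\{X_t^{k-1},X_t^k\}\bigr)\Bigr\}\Bigr].
\]
The sum is over the origins in the block, each with the weights of its own batch.
\end{enumerate}
The loss $\ell_i$ is known by time $(i+1)H$, before block $i+2$ begins. Step 1 is follow-the-regularized-leader, with two copies interleaved as in \citet{weinberger}. It is a convex program in $O((Gm2^L)^3)$ variables, although there are $2^{LGm}$ rules.

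\subsection{Coverage and size guarantees}

We first bound the priced loss. This statement is deterministic.

\begin{proposition}\label{prop:regret}
For every data sequence, every choice of regular blocks, all prices in $[0,1/\alpha]$ that are constant on blocks, and every rule $\theta$,
\[
\sum_t\{\size(\bar f_t)+\lambda_t\miss(\bar f_t)\}
\le\sum_t\{W_t(\theta)+\lambda_t\err_t(\theta)\}+C\Lambda^4\sqrt{GHn/\alpha}.
\]
Both sums run over the origins in regular blocks.
\end{proposition}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

Combining this bound with price control gives our main result.

\begin{proposition}[Simultaneous coverage with near-minimal size]\label{prop:main}
PMCP has the following properties for every $g>0$.
\begin{enumerate}
\item[(a)] For every data sequence, every value of the random draws, and every $T$,
\[
-g-\alpha B\le\sum_{t\in\cT,\ t\le T}(\err_t-\alpha)\le g+(1-\alpha)B.
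\]
Hence the corresponding sum over any time window is at most $2g+B$ in absolute value.
\item[(b)] For every data sequence and every rule $\theta$,
\[
\E\sum_{t\in\cT}\{\hat W_t-W_t(\theta)\}
\le C\Lambda^4\sqrt{\frac{GHn}{\alpha}}+\frac{3Bn}{g}
+\E\sum_{t\in\cT}\lambda_t\{\err_t(\theta)-\alpha\}.
\]
\item[(c)] If the data are random and $\theta$ is $\kappa$-valid, then (b) holds in expectation over the data without its last term.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

To compare with \eqref{eq:wh}, take $\cT=[n]$, $\kappa=0$ and $g=c\,g(n)$. For a single horizon $H=h$, part (a) bounds the absolute coverage error by $\{c\,g(n)+2h\}/n$, with no crossing term. For $m=H$, it gives the bound $\{c\,g(n)+2H\}/n$ for the entire path. Parts (b) and (c) have no counterpart in \citet{wh}.

The next corollary returns to real-valued forecast errors and removes the need to know $n$.

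\begin{corollary}\label{cor:interval}
Suppose that $|y_u-\hat y_{u|t}|<b$ for a known finite $b$, and that each pair $(t,u)$ has a covariate class $x_{u|t}\in[G]$ known at time $t$. PMCP can be run with restarts so that, for every sequence and every $T\ge B/\alpha$,
\[
\Bigl|\frac1T\sum_{t=1}^T\one\{y_u\in\hat\cC_{u|t}\text{ for all }u\in t+\cH\}-(1-\alpha)\Bigr|\le10\sqrt{\frac{\alpha B}{T}}.
\]
Moreover, consider any $\kappa$-valid band of the form
\[
\bigl[\hat y_{t+h|t}-q^-(h,x_{t+h|t}),\ \hat y_{t+h|t}+q^+(h,x_{t+h|t})\bigr],\qquad 0\le q^\pm\le b.
\]
The expected Lebesgue measure of the issued sets, averaged over horizons and $t\le T$, exceeds the expected average width of this band by at most
\[
Cb\log^4(GT)\sqrt{\frac{GB}{\alpha T}}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Finally, we turn to lower bounds. Take $\cT=[n]$ and $m=H$, and measure a procedure against a rule $\theta$ by
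\[
\mathcal R=\frac1n\E\sum_{t=1}^n\{\hat W_t-W_t(\theta)\}
+\frac1\alpha\Bigl(\frac1n\E\sum_{t=1}^n\err_t-\alpha\Bigr)_+.
\]
With $\kappa=8H$ and $g=\sqrt{\alpha Bn}$, Proposition~\ref{prop:main} gives $\mathcal R\le C\Lambda^4\sqrt{GH/(\alpha n)}$ against every $8H$-valid rule.

Call a procedure \emph{error-based} if it issues intervals whose offsets from the point forecasts depend only on the forecast errors realized so far and on independent randomness. MPID and AcMCP are error-based, whatever tail levels they use.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\alpha\le1/8$ and $L=2$.
\begin{enumerate}
\item[(a)] Let $G$ be even and $n\ge GH/\alpha$. For every procedure, there are a data law and an $8H$-valid rule with $\mathcal R\ge\frac1{880}\sqrt{GH/(\alpha n)}$.
\item[(b)] Let $G=1$ and let $H$ be divisible by four. For every error-based procedure, there are a data law and an $8H$-valid rule with $\mathcal R\ge\frac1{128}\min\{1,H/\sqrt{\alpha n}\}$.
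\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Conclusion and discussion}

Coverage of a whole forecast path can be enforced on arbitrary sequences while the sets approach the size of the best valid threshold rule, at the minimax rate up to logarithms. \citet{wh} proposed extending Bellman-type trade-offs between length and miscoverage to multi-step sets, and Proposition~\ref{prop:main} gives such an extension. They also observed empirically that dependence across horizons can shorten intervals. Propositions~\ref{prop:main} and~\ref{prop:lower} show that shared targets alone improve the worst-case rate by a factor of about $\sqrt H$.

The result has limitations. The sets are randomized and may be empty, and on the real line pooling can produce unions of intervals. We calibrate the path and do not calibrate each tail separately. The constants and the power of the logarithm are large, we assume that the convex programs are solved exactly, and we report no experiments. It remains open whether the logarithms can be removed, and whether the same rate is attainable with sets that are always intervals.

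\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2023)]{pid} Angelopoulos, A. N., Cand\`es, E. J. and Tibshirani, R. J. (2023). Conformal PID control for time series prediction. \emph{NeurIPS}.
\bibitem[Bourgain(1985)]{bourgain} Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel Journal of Mathematics} 52, 46--52.
\bibitem[Cherenson and Panagou(2026)]{cherenson} Cherenson, D. M. and Panagou, D. (2026). Staggered integral online conformal prediction for safe dynamics adaptation with multi-step coverage guarantees. arXiv:2604.06058.
\bibitem[Cleaveland et~al.(2023)]{cleaveland} Cleaveland, M., Lee, I., Pappas, G. J. and Lindemann, L. (2023). Conformal prediction regions for time series using linear complementarity programming. arXiv:2304.01075.
\bibitem[Ding et~al.(2025)]{ding} Ding, T., Gibbs, I. and Tibshirani, R. J. (2025). Calibrated multi-level quantile forecasting. arXiv:2512.23671.
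\bibitem[El Halabi and Brandt(2026)]{halabi} El Halabi, L. and Brandt, A. (2026). Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs} Gibbs, I. and Cand\`es, E. J. (2021). Adaptive conformal inference under distribution shift. \emph{NeurIPS}.
\bibitem[Hazan and Kale(2012)]{hazan} Hazan, E. and Kale, S. (2012). Online submodular minimization. \emph{JMLR} 13, 2903--2922.
\bibitem[He and Yang(2026)]{he} He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: conditional coverage and sharp score calibration rates. arXiv:2611.12004.
\bibitem[Hoffman and Kalnay(1983)]{hoffman} Hoffman, R. N. and Kalnay, E. (1983). Lagged average forecasting, an alternative to Monte Carlo forecasting. \emph{Tellus A} 35, 100--118.
\bibitem[Li et~al.(2025)]{li} Li et al. (2025). Optimization-based online conformal prediction for multi-step forecasting. arXiv:2508.13362.
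\bibitem[Mahdavi et~al.(2012)]{mahdavi} Mahdavi, M., Jin, R. and Yang, T. (2012). Trading regret for efficiency: online convex optimization with long term constraints. \emph{JMLR} 13, 2503--2528.
\bibitem[Pang and Margellos(2025)]{pang} Pang, B. and Margellos, K. (2025). Efficient quantification of time-series prediction error: optimal selection conformal prediction. arXiv:2511.02103.
\bibitem[Srinivas(2025)]{srinivas} Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.
\bibitem[Stankevi\v{c}i\=ut\.e et~al.(2021)]{stank} Stankevi\v{c}i\=ut\.e, K., Alaa, A. M. and van der Schaar, M. (2021). Conformal time-series forecasting. \emph{NeurIPS}.
\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Wang and Hyndman(2024)]{wh} Wang, X. and Hyndman, R. J. (2024). Online conformal inference for multi-step time series forecasting. arXiv:2410.13115.
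\bibitem[Weinberger and Ordentlich(2002)]{weinberger} Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory} 48, 1959--1976.
\bibitem[Yang et~al.(2024)]{bellman} Yang, Z., Cand\`es, E. J. and Lei, L. (2024). Bellman conformal inference: calibrating prediction intervals for time series. arXiv:2402.05203.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Proof of Proposition~\ref{prop:pool}}\label{app:pool}

\begin{proof}
A target common to a cell is common to each of its subcells, and all terms in \eqref{eq:gamma} are nonnegative. This gives the monotonicity. The other claims are immediate for $k=0$. For $k=J$ they hold because only candidate sets are issued.

Let $1\le k<J$. Origins in the first cell never miss, and their total size is at most $2^k$. Suppose that $t$ lies in the cell $P'$ following $P$. Targets outside $U(P)$ are covered surely, so $\miss(f_t^k)$ is at most $2^{-k}$ times the term for $P$ in \eqref{eq:gamma}. Since $P'$ has at most $2^k$ origins, the first bound follows.

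At most $t-\min P$ targets of $t$ lie outside $U(P)$. Hence
\[
\size(f_t^k)\le2^{-k}\sum_{t'\in P}\size(f_{t'})+\frac{\max P'-\min P}{m}.
\]
The differences $\max P'-\min P$ sum to at most $2H$ over consecutive pairs of cells. The total extra size is thus at most $2^k+2\cdot2^kH/m\le3\cdot2^kH/m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

We compare both cuts with a common nearby cut $w$. The use of reference points at all scales is in the spirit of the metric embedding of \citet{bourgain}.

\begin{proof}
\emph{Step 1: basic properties.} By subadditivity of entropy, $\delta_\mu$ is a pseudometric on $V$. The triangle inequality involves at most three sites, so it holds throughout $\cM$. The Gibbs variational formula gives
\begin{equation}\label{eq:gibbs}
F_v(\mu,\tau)=\min_\pi\Bigl\{\sum_w\pi(w)\delta_\mu(v,w)+\tau\KL(\pi\|\mathrm{Unif}(V))\Bigr\},
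\end{equation}
with minimizer $\pi(w)\propto e^{-\delta_\mu(v,w)/\tau}$. In \eqref{eq:psi}, the temperature $\tau$ is linear in $\mu$. Each integrand is therefore a minimum of concave functions, and is concave. On $\cM$, every probability involved is identically zero or bounded away from zero, so $\Psi_j$ is smooth.

Since $\delta_\mu(v,v)=0$ and $\log|V|\le\Lambda$, we have $0\le F_v\le\tau\Lambda$. Also $\sum_z\mu(\theta_j\in I_z)=L$. Hence $0\le\Psi_j\le L+48\Lambda^2L\le49\Lambda^3$.

The Bregman divergence of an entropy is the relative entropy. Let $K(v,w)$ be the relative entropy of the law of $X_v-X_w$ under $\mu'$ with respect to its law under $\mu$. Fix $v=(j,z)$ and $\gamma$. Let $\pi$ and $\pi'$ be the minimizers in \eqref{eq:gibbs} for this integrand at $\mu$ and $\mu'$. Let $\tau=48\Lambda\gamma\mu'(\theta_j\in I_z)$ be its temperature at $\mu'$. The gradient at $\mu$ is computed with $\pi$ held fixed, so the divergence of the integrand is
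\begin{align}
R_v(\tau)&=\sum_w\pi(w)\{\delta_{\mu'}(v,w)+K(v,w)\}+\tau\KL(\pi\|\mathrm{Unif}(V))-F_v(\mu',\tau)\notag\\
&=\sum_w\pi(w)K(v,w)+\tau\KL(\pi\|\pi').\label{eq:R}
\end{align}
Thus $D_j$ equals $\KL(\mu_j'\|\mu_j)$ plus the integrals of the nonnegative functions $R_{(j,z)}$ against $d\tau/\tau$.

\emph{Step 2: an elementary inequality.} Let $Y\in\{-1,0,1\}$ have laws $q$ and $q'$ under $\mu$ and $\mu'$, with $\KL(q'\|q)\le K$. If $\mu'(Y\ne y_0)\le a$ for some $y_0$, then
\begin{equation}\label{eq:hell}
|(\mu'-\mu)(Y)|\le2\sum_{y\ne y_0}|q_y'-q_y|\le4\sqrt{aK}+2K.
\end{equation}
To see this, put $d_y=|\sqrt{q'_y}-\sqrt{q_y}|$. Then $|q_y'-q_y|\le2\sqrt{q'_y}\,d_y+d_y^2$ and $\sum_yd_y^2\le K$, and Cauchy--Schwarz applies. We may also take $a=\Ent_{\mu'}(Y)$, since this entropy is at least $-\log\max_yq'_y\ge1-\max_yq_y'$.

\emph{Step 3: reduction.} Put
\[
\Delta=|(\mu'-\mu)(X_{v_1}-X_{v_2})|,\quad D=D(v_1)+D(v_2),\quad
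r=\max\{\epsilon,\ \mu'(X_{v_1}\ne X_{v_2}),\ \Delta/2\}.
\]
Then $r\le1$. It suffices to prove
\begin{equation}\label{eq:claim}
\Delta\le206\Lambda\sqrt{rD}.
\end{equation}
Indeed, \eqref{eq:claim} gives
\[
\Delta\le\frac{pr}4+\frac{206^2\Lambda^2D}{p}
\le\frac p4\{\epsilon+\mu'(X_{v_1}\ne X_{v_2})\}+\frac\Delta8+\frac{206^2\Lambda^2D}{p},
\]
and $\frac87\cdot206^2<C_0$. If $D\ge r$, then \eqref{eq:claim} follows from $\Delta\le2r$. So assume $D<r$. If either cut is null, \eqref{eq:hell} and data processing give $\Delta\le6\sqrt{rD}$. We may thus assume $v_1,v_2\in V$.

\emph{Step 4: rounding the cuts.} For $v=(j,z)$, let $I_{\tilde z}$ be the smallest dyadic interval containing $I_z$ with $\mu'(\theta_j\in I_{\tilde z})\ge r$. Put $\tilde v=(j,\tilde z)$. If $\tilde z\ne z$, then $X_v$ and $X_{\tilde v}$ differ only on the half of $I_{\tilde z}$ that contains $I_z$. That half has $\mu'$-mass less than $r$. By \eqref{eq:hell},
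\begin{equation}\label{eq:tilde}
|(\mu'-\mu)(X_{v_i}-X_{\tilde v_i})|\le6\sqrt{rD},\qquad i=1,2.
\end{equation}
Moreover, $\mu'(X_{\tilde v_1}\ne X_{\tilde v_2})\le\min\{1,3r\}$. A variable in $\{-1,0,1\}$ that is nonzero with probability $x$ has entropy at most $x\log(2e/x)$, which increases on $(0,1]$. Since $r\ge\epsilon$ and $\log(2e/\epsilon)\le\Lambda$,
\begin{equation}\label{eq:close}
\delta_{\mu'}(\tilde v_1,\tilde v_2)\le3r\Lambda.
\end{equation}

\emph{Step 5: a common nearby cut.} Both intervals chosen in Step 4 have mass in $[r,1]$. For each $\tilde v_i$, every temperature $\tau\in[24\Lambda r,48\Lambda r]$ therefore corresponds to some $\gamma\in[\epsilon/2,1]$. Averaging against $d\tau/\tau$, we find one such $\tau$ with
\begin{equation}\label{eq:avg}
R_{\tilde v_1}(\tau)+R_{\tilde v_2}(\tau)\le D/\log2\le2D.
\end{equation}
Let $\pi_i,\pi_i'$ be the corresponding minimizers for $\tilde v_i$. We record three facts.
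\begin{enumerate}
\item By \eqref{eq:R} and \eqref{eq:avg}, $\KL(\pi_i\|\pi_i')\le1/(12\Lambda)\le1/32$. Pinsker's inequality gives $\TV(\pi_i,\pi_i')\le1/8$.
\item By \eqref{eq:close}, the functions $\delta_{\mu'}(\tilde v_i,\cdot)$ differ by at most $\tau/8$. Hence $\pi_2'\ge e^{-1/4}\pi_1'$ and $\TV(\pi_1',\pi_2')\le1/4$.
\item Let $Q=\{w:\delta_{\mu'}(\tilde v_1,w)\le2\Lambda\tau\}$. The normalizing sum of $\pi_1'$ is at least one, so $\pi_1'(Q^c)\le|V|e^{-2\Lambda}\le1/8$.
\end{enumerate}
Consequently,
\[
\sum_{w\in Q}\min\{\pi_1(w),\pi_2(w)\}\ge\pi_1'(Q)-\TV(\pi_1',\pi_1)-\TV(\pi_1',\pi_2)\ge\tfrac38.
\]
By \eqref{eq:R} and \eqref{eq:avg}, some $w\in Q$ has $K(\tilde v_1,w)+K(\tilde v_2,w)\le6D$. For this $w$ and both $i$,
\[
\delta_{\mu'}(\tilde v_i,w)\le96\Lambda^2r+3\Lambda r\le97\Lambda^2r.
\]
Inequality \eqref{eq:hell} now gives $|(\mu'-\mu)(X_{\tilde v_i}-X_w)|\le(97\Lambda+12)\sqrt{rD}$. Adding these two bounds and those in \eqref{eq:tilde} yields $\Delta\le(194\Lambda+36)\sqrt{rD}$. Since $\Lambda\ge3$, this proves \eqref{eq:claim}.
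\end{proof}

\subsection{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

\begin{proof}
If $\rho_0\ge1$, then $p_J=1$ and only candidate sets are issued. The left side is at most $n$, and $\rho_0\ge1$ implies $n\le\Lambda^3\sqrt{GHn/\alpha}$. So assume $\rho_0<1$, in which case $\rho_0/2<\rho\le\rho_0$.

Fix a regular block $i$ with $N_i\le H$ origins and price $\lambda$. Let $\mu$ be the law used on this block, and let $\mu'$ be the minimizer in step 1 after $\ell_i$ is added. Put $\mathcal D_i=\sum_jD_j$. The block has at most $\Lambda$ batches, each with $J\le\Lambda$. Their capacities sum to at most $2N_i$.

\emph{Step 1: miscoverage in one batch.} Since $\rho$ is a power of two, each $k\ge1$ satisfies
\begin{equation}\label{eq:p}
p_0=\dots=p_k=0\qquad\text{or}\qquad\rho2^{J-k-1}\le p_k\le\rho2^{J-k}.
\end{equation}
Define
\[
A_t=p_0X_t^0+\sum_{k=1}^Jp_k\frac{X_t^{k-1}+X_t^k}2=\sum_{k=1}^Ja_k(X_t^{k-1}-X_t^k),
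\]
where $a_k=p_0+\dots+p_{k-1}+p_k/2$. The second equality uses $X_t^J=0$. We have $a_k\in[0,1]$, and $a_k=0$ whenever $p_k=0$. Also $\Gamma_k=\sum_t\mu(X_t^k)$. By convexity and Proposition~\ref{prop:pool},
\[
\sum_t\miss(\bar f_t)\le\sum_kp_k\Gamma_k\le\sum_t\mu(A_t)
\le\sum_t\mu'(A_t)+\sum_{k\ge1:\,p_k>0}\sum_t\bigl|(\mu'-\mu)(X_t^{k-1}-X_t^k)\bigr|.
\]
Apply Proposition~\ref{prop:stable} to each term of the last sum, with $p=p_k$.

Within a level-$k$ cell, the non-null cuts $v_t^k$ share a target. They therefore have distinct horizons, and so distinct sites. There are at most $2^{J-k}$ cells, which gives
\[
\sum_tD(v_t^k)\le2^{J-k}\mathcal D_i.
\]
Use this at levels $k-1$ and $k$, together with \eqref{eq:p}. The divergence terms for each $k$ total at most $6C_0\Lambda^2\mathcal D_i/\rho$.

The disagreement terms combine with $\mu'(A_t)$ through the identity $\max\{x,x'\}=\frac12(x+x')+\frac12\one\{x\ne x'\}$ for bits. This yields exactly the expression in braces in $\ell_i(\mu')$. Summing over batches and using $\lambda\le1/\alpha$, we obtain
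\begin{equation}\label{eq:missblock}
\lambda\sum_t\miss(\bar f_t)\le\ell_i(\mu')-\sum_tW_t(\mu')+\frac{\epsilon N_i}{\alpha}+\frac{6C_0\Lambda^4}{\alpha\rho}\mathcal D_i.
\end{equation}

\emph{Step 2: size.} Level zero adds no size. By Proposition~\ref{prop:pool} and \eqref{eq:p}, the other levels add at most $3J\rho2^JH/m$ in one batch. They add at most $6\Lambda\rho N_iH/m$ in the block.

Pinsker's inequality gives $|(\mu'-\mu)(X_v)|\le\sqrt{D(v)}$. Candidate sets have measure at most one, so
\[
W_t(\mu)-W_t(\mu')\le\frac1m\sum_{h\in\cH}\Bigl(\sum_cD_{(h,c)}\Bigr)^{1/2}
\le\sqrt{\frac{\mathcal D_i}m}\le\frac{\rho H}m+\frac{\mathcal D_i}{4\rho H}.
\]
Combining these bounds with \eqref{eq:missblock} and the definition of $\eta$ gives
\begin{equation}\label{eq:block}
\sum_t\{\size(\bar f_t)+\lambda\miss(\bar f_t)\}
\le\ell_i(\mu')+\frac{\mathcal D_i}\eta+N_i\Bigl(\frac{7\Lambda\rho H}m+\frac\epsilon\alpha\Bigr).
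\end{equation}

\emph{Step 3: summation.} Let $\Phi$ be the objective minimized by $\mu$. The losses are linear, so first-order optimality gives $\Phi(\mu')\ge\Phi(\mu)+\mathcal D_i/\eta$. Hence
\[
\ell_i(\mu')+\mathcal D_i/\eta\le\min_\cM(\Phi+\ell_i)-\min_\cM\Phi.
\]
The right side telescopes over the regular blocks of each parity. For any $\nu\in\cM$, the total over both parities is at most $\sum_i\ell_i(\nu)+98Gm\Lambda^3/\eta$.

Take $\nu$ to be the mixture of the point mass at $\theta$, with weight $1-\epsilon$, and the uniform law. At $\theta$, every $X_t^k$ is at most $\err_t(\theta)$. Therefore
\[
\sum_i\ell_i(\nu)\le\sum_t\{W_t(\theta)+\lambda_t\err_t(\theta)\}+2\epsilon n/\alpha.
\]
Summing \eqref{eq:block} bounds the regret by
\[
\frac3\alpha+\frac{7\Lambda\rho nH}m+\frac{686C_0Gm\Lambda^7}{\alpha\rho}\le C\Lambda^4\sqrt{\frac{GHn}\alpha},
\]
where we used $n\ge1/\alpha$ and $\rho_0/2<\rho\le\rho_0$.
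\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
(a) We use induction on $t$, following \citet{wh}. Only times $t\in\cT$ change $E_t$. If $\bar E_t>g$, then $\err_t=0$ and $E_t<E_{t-1}$. Otherwise $E_t\le\bar E_t+(1-\alpha)B\le g+(1-\alpha)B$. Likewise, if $\bar E_t<-g$, then $\err_t=1$ and $E_t>E_{t-1}$. Otherwise $E_t\ge-g-\alpha B$. The window bound follows by subtraction.

(b) Put $z_t=\err_t-\alpha$ and $\tilde\lambda_t=(\bar E_t)_+/(\alpha g)$. Outside regular blocks,
\[
\hat W_t+\tilde\lambda_tz_t\le0\le W_t(\theta).
\]
Indeed, both terms on the left vanish when empty sets are issued. When candidate sets are issued, $\hat W_t\le1$ and $\tilde\lambda_tz_t<-1$.

On regular blocks $\tilde\lambda_t=\lambda_t$. The mode, the price and $\bar f_t$ are determined by the data and by the draws before $\xi_t$. Taking expectations in Proposition~\ref{prop:regret} therefore gives
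\begin{equation}\label{eq:lag}
\E\sum_{t\in\cT}(\hat W_t+\tilde\lambda_tz_t)\le\sum_{t\in\cT}W_t(\theta)+\E\sum_{t\in\cT}\lambda_t\{\err_t(\theta)-\alpha\}+C\Lambda^4\sqrt{GHn/\alpha}.
\end{equation}

It remains to bound $\sum_t\tilde\lambda_tz_t$ from below. Let $S=(\sum_{t\in\cT}z_t)_+$. Convexity of $x\mapsto x_+^2/2$ gives $\sum_tz_t(E_t)_+\ge S^2/2$. The difference $(E_t)_+-(\bar E_t)_+$ lies in $[-\alpha B,(1-\alpha)B]$. Its product with $z_t$ is thus at most $Bz_t^2\le B(2\alpha+z_t)$. It follows that
\[
\sum_tz_t(\bar E_t)_+\ge\frac{S^2}2-BS-2\alpha Bn\ge-\frac{B^2}2-2\alpha Bn\ge-3\alpha Bn,
\]
because $B\le\alpha n$. Hence $\sum_t\tilde\lambda_tz_t\ge-3Bn/g$, and (b) follows from \eqref{eq:lag}.

(c) The price $\lambda_t\ge0$ is a function of the data in $\cF_{t-\kappa}$ and of the independent draws. Conditioning on these shows that $\E[\lambda_t\one\{t\in\cT\}(\err_t(\theta)-\alpha)]\le0$ for each $t$.
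\end{proof}

\subsection{Proof of Corollary~\ref{cor:interval}}\label{app:cor}

\begin{proof}
Use length divided by $2b$ as the measure, and take $\cY_{u|t}=(\hat y_{u|t}-b,\hat y_{u|t}+b)$. The category of $y$ consists of $x_{u|t}$ and $\one\{y\ge\hat y_{u|t}\}$, so there are $2G$ categories.

Split the origins into consecutive epochs of lengths $n_e=2^e\lceil B/\alpha\rceil$, $e\ge0$. In epoch $e$, run a new copy of PMCP with $n=n_e$, $g=\sqrt{\alpha Bn_e}\ge B$, $L=\lceil\log_2(n_e+1)\rceil$ and
\[
s_{u|t}(y)=\max\bigl\{1,\lceil(2^L-1)|y-\hat y_{u|t}|/b\rceil\bigr\}.
\]
Round the offsets $q^\pm$ upward in the same way. This gives a rule that covers whenever the band does, and is therefore $\kappa$-valid. Its normalized size is larger by at most $1/n_e$.

Apply Proposition~\ref{prop:main} to the intersection of each epoch with $[T]$. Epoch $e$ contributes at most $2\sqrt{\alpha Bn_e}$ to the coverage count error. It contributes at most $C\log^4(Gn_e)\sqrt{GBn_e/\alpha}$ to the expected excess size. Epochs that meet $[T]$ have $n_e\le2T$, so $\sum_e\sqrt{n_e}\le5\sqrt T$. Summing and dividing by $T$ proves both claims.
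\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Both parts use Assouad's method, with length as the measure. For $\zeta\in(0,1/3]$, put $a=2\alpha/(1-\zeta)$. Then $a\le3\alpha$ and $a(1+\zeta)\le1/2$. For any $\lambda\in[0,1/\alpha]$,
\begin{equation}\label{eq:dual}
\mathcal R\ge\frac1n\sum_t\E\{\hat W_t+\lambda\err_t-W_t(\theta)-\lambda\alpha\}.
\end{equation}
We index the data laws by a sign vector $\sigma$. Its coordinates come in pairs with opposite signs, and each pair is oriented by an independent fair coin. Suppose that flipping any one pair changes the law of the observations by relative entropy at most $1/8$. By Pinsker's inequality, every statistic $x\in[0,1]$ and every coordinate $i$ then satisfy
\begin{equation}\label{eq:assouad}
\E(\sigma_ix)\ge-1/8.
\end{equation}
It suffices to bound the average of \eqref{eq:dual} over $\sigma$.

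(a) Split time into eras of length $8H$. Give each era an independent uniform context in $[G]$. The context $c_t$ is revealed at time $t$ and serves as the category at origin $t$. Define $r_\pm$ by $1-(1-r_\pm)^H=a(1\pm\zeta)$. Given the contexts, the responses are independent: $y_u$ is uniform on $[0,1]$ with probability $r_{\sigma_{c_u}}$, and zero otherwise. All candidate sets are $[0,1]$.

Call the last $H$ origins of an era \emph{transitional}, and the others \emph{interior}. The score is always $1$ at $y=0$. Elsewhere it is $2$ at interior origins. At a transitional origin it is $3$ with probability $\beta=(1-\zeta)/\{2(1+\zeta)\}$ and $1$ otherwise, by an independent coin.

Let $\theta_{(h,c)}$ be $1$ if $\sigma_c=-1$, and $2$ otherwise. Given $\cF_{t-8H}$, this rule misses with probability $a(1-\zeta)/2=\alpha$ at interior origins. At transitional origins, it misses with probability at most $\beta a(1+\zeta)=\alpha$. So it is $8H$-valid. Take $\lambda=1/a$. Then $\E W_t(\theta)+\lambda\alpha$ equals $1-\zeta/2$ at interior origins. At transitional origins it is at most $1+\zeta/2$, since $\beta\ge1/2-\zeta$.

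Let $x_u$ be the length of $[0,1]\setminus\hat\cC_{u|t}$, and let $\bar x$ be its average over the targets. For $r\in[0,1]$,
\[
1-\prod_u(1-rx_u)\ge\bar x\{1-(1-r)^H\}.
\]
Indeed, both sides are affine in each $x_u$, and at the vertices of the cube the inequality follows from concavity. Thus $\E(\hat W_t+\lambda\err_t)$ is at least $1+\zeta\E(\sigma_{c_t}\bar x)$ at interior origins, and at least $1-\zeta$ at transitional ones.

We have $r_-\ge2\alpha/H$, $r_+\le1/2$ and $r_+-r_-\le12\alpha\zeta/H$. The relative entropy between the two response laws, in either order, is therefore at most
\[
\frac{(r_+-r_-)^2}{r_-(1-r_+)}\le\frac{144\alpha\zeta^2}H.
\]
Given $c_t$, the expected number of observed responses whose context lies in a fixed pair is at most $8H+2n/G\le10n/G$. Choose $\zeta=\frac1{110}\sqrt{GH/(\alpha n)}$. The total relative entropy is then at most $1/8$, so \eqref{eq:assouad} holds conditionally on $c_t$.

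Each interior origin contributes at least $3\zeta/8$ to the sum in \eqref{eq:dual}, and each transitional origin at least $-3\zeta/2$. At most one eighth of the origins are transitional. The average is thus at least $9\zeta/64\ge\zeta/8$, which proves (a).

(b) Let $y_u=0$ for all $u$. Index $\sigma$ by the $H/2$ horizons $h>H/2$, and split the origins into eras of length $H/2$. Independently in each era, select at most one of these horizons, choosing $h$ with probability $r_h=2a(1+\zeta\sigma_h)/H$. These probabilities sum to $a$. Throughout the era, the forecast is $1$ at the selected horizon and $0$ at all others.

The candidate set is $[\hat y_{u|t}-1,\hat y_{u|t}]$. The score is $1$ at $\hat y_{u|t}$ and $2$ elsewhere. Let $\theta_h=2$ if $h>H/2$ and $\sigma_h=1$, and let $\theta_h=1$ otherwise. This rule has size $1/4$. Given $\cF_{t-8H}$, it misses with probability $a(1-\zeta)/2=\alpha$. Take $\lambda=1/(2a)$, so that $W_t(\theta)+\lambda\alpha=1/2-\zeta/4$.

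The errors realized by time $t$ depend only on the selections in earlier eras. The offsets of an error-based procedure are therefore independent of the current selection. Let $x_h=0$ if its interval at horizon $h$ admits both of the errors $0$ and $-1$, and let $x_h=1$ otherwise. Then $\hat W_t\ge H^{-1}\sum_{h>H/2}(1-x_h)$.

Given the offsets, the miss probability is at least $\sum_{h>H/2}r_hx_h$. This is clear if all intervals admit the error $0$. If one does not, the miss probability is at least $1-a\ge a$. Hence
\[
\E(\hat W_t+\lambda\err_t)\ge\frac12+\frac\zeta H\sum_{h>H/2}\E(\sigma_hx_h).
\]
Flipping one pair has relative entropy
\[
\frac{4a\zeta}H\log\frac{1+\zeta}{1-\zeta}\le\frac{36\alpha\zeta^2}H
\]
per era, and there are at most $2n/H$ earlier eras. With $\zeta=\frac1{24}\min\{1,H/\sqrt{\alpha n}\}$, inequality \eqref{eq:assouad} applies. Each origin then contributes at least $\zeta/4-\zeta/16=3\zeta/16$ to the sum in \eqref{eq:dual}, which proves (b).
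\end{proof}

\end{document}
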